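# A Central Limit Theorem and a Law of the Iterated Logarithm for the Prokhorov Distance Between the Uniform Distribution on $[0,1]^d$, $d\ge 3$, and its Empirical Measure

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\rho_n$ be the Prokhorov distance, for an arbitrary norm, between the uniform distribution on $[0,1]^d$ and the empirical measure of $n$ independent uniform observations, where $d\ge3$. We find an explicit equivalent $\sigma_n^2$ of the variance of $\rho_n$ and prove that $(\rho_n-E\rho_n)/\sigma_n$ is asymptotically standard normal. Almost surely, the set of limit points of $(\rho_n-E\rho_n)/(\sigma_n\sqrt{\log\log n})$ is $[-2,2]$. We also determine $E\rho_n$ with a relative error smaller than any power of $1/\log n$.

## 1. Introduction

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with open unit ball $K$ of volume $v$. Write $|A|$ for the volume of $A$, and $A^r=A+rK$.

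Let $x_1,x_2,\dots$ be independent, with the uniform distribution $P$ on the unit cube, and let $P_n=\frac1n\sum_{i\le n}\delta_{x_i}$. The Prokhorov distance between $P_n$ and $P$ is
$$\rho_n=\inf\{r>0:\ P(A)\le P_n(A^r)+r\ \text{ for every Borel set } A\}.$$
Exchanging $P$ and $P_n$ gives the same number, as one sees by passing to the complement of $A^r$.

Addressing a question of Dudley (1969), Massart (1988, Theorem 1) proved that for $d\ge2$, almost surely, $\rho_n$ eventually lies between constant multiples of $(\log n/n)^{1/d}$ and $((\log n)^2/n)^{1/d}$. Later work has treated two cases separately.

*The Case $d=2$*

Yukich (1989) deduced the exact order $n^{-1/2}(\log n)^{3/4}$ from the matching theorem of Leighton and Shor (1989). Leading constants have recently been found for related distances. Cheng, Otto, Palmieri and Wachtel (2026) treat the mean of the $\infty$-Wasserstein distance, and Huang, Wang, Wu and Meng (2026) treat the bounded Lipschitz distance.

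*The Case $d\ge3$*

Shor and Yukich (1991) showed that the exact order is $(\log n/n)^{1/d}$. García Trillos and Slepčev (2015) extended the underlying matching bound to other densities and domains. These results locate $\rho_n$ within a constant factor. We know of no earlier limit law for its fluctuations. For a different quantity, the quadratic transport cost on the torus, Feng and Mordant (2026) obtain limit laws in dimensions two, three and four.

This paper describes $\rho_n$ down to the scale of its random fluctuations when $d\ge3$. For $t>0$, let $r_t$ be the positive solution of
$$r_t=\exp(-tvr_t^d),\qquad\text{and put}\qquad \lambda_t=tvr_t^d=\log(1/r_t).$$
Then $d\lambda_t=\log t-\log\log t+\log(dv)+o(1)$. For $w\ne0$, let $v\varphi(w)$ be the Euclidean length of $w$ times the $(d-1)$-volume of the orthogonal projection of $K$ on $w^\perp$. Set
$$\kappa=\int_{\mathbb R^d}e^{-\varphi(w)}dw,\qquad \tau_t^2=\frac{\kappa\, r_t^{d+1}}{\lambda_t^{d}},\qquad \sigma_n=\frac{\tau_n}{1+d\lambda_n},\qquad \delta_n=\exp\big(-\lambda_n^{1-1/d}\big).$$
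For the supremum norm, $v=2^d$ and $\kappa=4^d$. For every norm, $\sigma_n$ is of order $n^{-(d+1)/(2d)}(\log n)^{-(d^2+d-1)/(2d)}$.

*Statement of the results*

**Theorem 1** (Fluctuations). *Let $d\ge3$.*

(a) *$\operatorname{Var}\rho_n\sim\sigma_n^2$, and $(\rho_n-E\rho_n)/\sigma_n$ converges in law to the standard normal distribution.*

(b) *Almost surely, the set of limit points of*
$$\frac{\rho_n-E\rho_n}{\sigma_n\sqrt{\log\log n}}$$
*is $[-2,2]$. In particular the upper limit is $2$ and the lower limit is $-2$.*

**Theorem 2** (Location). *Let $d\ge3$. Then*
$$E\rho_n=r_n\Big(1+\exp\big(-(d+o(1))\lambda_n^{1-1/d}\big)\Big),$$
*and the same formula holds almost surely for $\rho_n$.*

**Theorem 3** (Approximation by the uncovered volume). *Let $d\ge3$ and $V_n=1-P(\{x_1,\dots,x_n\}^{r_n})$. Then*
$$\Pr\Big(\Big|\rho_n-E\rho_n-\frac{V_n-EV_n}{1+d\lambda_n}\Big|>\sigma_n\delta_n\Big)=O(n^{-4}).$$

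*Comments*

Theorem 2 implies that, almost surely,
$$dv\,n\rho_n^d=\log n-\log\log n+\log(dv)+o(1).$$
For $d\ge3$ this contains Massart's bounds and the order found by Shor and Yukich. Theorem 1 works at the much finer relative scale $n^{-(d-1)/(2d)+o(1)}$. Theorem 2 also shows that $(E\rho_n-r_n)/\sigma_n\to\infty$, so the centring in Theorem 1 cannot be replaced by $r_n$.

The constant in Theorem 1(b) is $2$ rather than the usual $\sqrt2$. The uncovered region is renewed each time the sample grows by a fraction of order $1/\log n$. So about $(\log n)^2$ nearly independent values occur before time $n$, against about $\log n$ for partial sums.

The proofs use both independence and $d\ge3$. We claim nothing for $d=2$ or for dependent observations.

The comparison of discrepancy with perimeter comes from Massart (1988) and Leighton and Shor (1989), and the sum over scales in Sect. 4 is close to Massart's Sects. 8 and 9. Section 5 is a Peierls argument, in the spirit of those used for the random field Ising model (see Imbrie (1985)). The variance and the asymptotic normality of uncovered volumes are classical subjects (Hall (1984, 1985)); we prove the versions we need. The main work here is to reduce the supremum over all Borel sets to a sum of local terms, with an error below $\sigma_n$.

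From now on $d\ge3$ and $n$ is large. The letters $c,C$ denote positive constants which may change from line to line. They depend only on $d$, the norm and parameters declared fixed. We write $a\approx b$ when $ca\le b\le Ca$. Note that every power of $\log n$ is $\delta_n^{o(1)}$, and that $n^{-c}$ is eventually smaller than every fixed power of $\delta_n$.

## 2. The Deficiency and its Expansion over Boxes

Let $Q=[0,1)^d$, and let $N$ be the counting measure of a finite set $\mathcal X\subset Q$. For Borel sets $A\subset Q$ and $U\subset\mathbb R^d$, put
$$H_r(A)=|A|-\frac{N(A^r)}n,\qquad F_r(U)=\sup_{A\subset U\cap Q}H_r(A),$$
$$V_r(U)=P(U\setminus\mathcal X^r),\qquad R_r(U)=F_r(U)-V_r(U).$$
The *deficiency* $F_r(Q)$ is nonincreasing in $r$, and
$$\rho_n=\inf\{r:F_r(Q)\le r\}\qquad\text{when } N=nP_n.\tag{2.1}$$

For $S\subset\mathcal X$, let $A_S=(U\cap Q)\setminus(\mathcal X\setminus S)^r$. Then $N(A_S^r)\le\#S$, and every $A\subset U\cap Q$ lies in $A_S$ for $S=\mathcal X\cap A^r$. Hence the supremum is attained, and
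$$F_r(U)=\max_S\big(|A_S|-\#S/n\big).$$
The term $S=\emptyset$ is $V_r(U)$, so $0\le R_r(U)\le F_r(U)\le|U|$. When $r$ increases to $r'$, each $|A_S|$ decreases by at most $v(r'^d-r^d)N(U^{r'})$. Therefore
$$|R_r(U)-R_{r'}(U)|\le v(r'^d-r^d)N(U^{r'})\qquad(r<r').\tag{2.2}$$
Finally, a set $A\subset U\cap Q$ with $N(A^r)=0$ has $H_r(A)\le V_r(U)$. Thus
$$R_r(U)>0\ \Longrightarrow\ n|A|>N(A^r)\ge1\ \text{ for some }A\subset U\cap Q.\tag{2.3}$$

All boxes and cubes below are half-open and parallel to the axes.

(2.4) *Definition.* A set is *$b$-scattered* if it is a finite union of Borel sets $A_j$, each contained in a cube of side $b$, whose neighbourhoods $A_j^r$ are pairwise disjoint.

Let $\mathcal U_b$ be the family of boxes $U=\prod_i[z_ib,(z_i+e_i)b)$ that meet $Q$, where $z\in\mathbb Z^d$ and $e\in\{1,2\}^d$. Put $\operatorname{sgn}U=(-1)^{e_1+\dots+e_d}$. The next lemma combines the supermodularity of deficiencies (Ore (1955)) with an inclusion–exclusion of the kind used by Kikuchi (1951).

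**Lemma 1.** *If $H_r$ has a $b$-scattered maximizer among the Borel subsets of $Q$, then*
$$F_r(Q)=V_r(Q)+\sum_{U\in\mathcal U_b}\operatorname{sgn}(U)R_r(U).$$

*Proof of Lemma 1.* Let $A_*=\bigcup A_j$ be the maximizer. Since $(A\cup A_*)^r=A^r\cup A_*^r$ and $(A\cap A_*)^r\subset A^r\cap A_*^r$, we have
$$H_r(A\cap A_*)\ge H_r(A)+H_r(A_*)-H_r(A\cup A_*)\ge H_r(A).$$
Moreover $H_r(A\cap A_*)=\sum_jH_r(A\cap A_j)$. Hence $F_r(U)=\sum_jF_r(U\cap A_j)$ for every $U$.

In each coordinate, $A_j$ projects into the union of two consecutive grid intervals $I',I''$ of length $b$. The nonempty traces on $I'\cup I''$ of the intervals of length $2b$ are $I'$, $I'\cup I''$ and $I''$. Those of the intervals of length $b$ are $I'$ and $I''$. Only $I'\cup I''$ survives in the signed sum. Applying this in each coordinate gives
$$\sum_U\operatorname{sgn}(U)F_r(U\cap A_j)=F_r(A_j).$$
So $\sum_U\operatorname{sgn}(U)F_r(U)=F_r(Q)$. The same identity holds for $V_r$, because $\sum_U\operatorname{sgn}(U)1_U=1$ on $Q$. □

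(2.5) *Notation.* Let $J_n=\{r>0:|nvr^d-\lambda_n|\le1\}$, and write $\lambda=nvr^d$ for $r\in J_n$. Uniformly on $J_n$,
$$r\sim r_n,\qquad e^{-\lambda}\approx r_n,\qquad \exp(-\lambda^{1-1/d})\sim\delta_n.$$
Let $h$ be the largest power of $2$ such that a cube of side $2h$ has diameter less than $r_n/2$. Then $h\approx r_n$ and $nh^d\approx\log n$. The *cells* are the dyadic subcubes of $Q$ of side $h$.

Write $[A]$ for the union of the cells that meet $A$. If $B$ is a union of cells, $\partial B$ is the set of cells outside $B$ that share a face with a cell of $B$. For $r\in J_n$, the set $A^r$ contains $[A]$ and every cell of $\partial[A]$.

We shall use three standard tools. The first and the third are proved in the appendix.

The first is the Poisson form of the inequalities of Okamoto (1958). If $X$ is Poisson with mean $\mu$, then
$$\Pr(X\le a)\le e^{-(\sqrt\mu-\sqrt a)^2}\quad(0\le a\le\mu),\qquad \Pr(X\ge a)\le e^{-2(\sqrt a-\sqrt\mu)^2}\quad(a\ge\mu).\tag{2.6}$$

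The second concerns variables $\xi_i$ that can be split into a bounded number of families, each made of independent variables. This is so when there are boundedly many variables per cell, each depending on a Poisson process only within distance $Ch$ of that cell. If $|\xi_i|\le\beta$ and $\sum E\xi_i^2\le s^2$, Bernstein's inequality applied to each family gives
$$\Pr\Big(\Big|\sum(\xi_i-E\xi_i)\Big|>C(s\sqrt\theta+\beta\theta)\Big)\le Ce^{-\theta}\qquad(\theta>0).\tag{2.7}$$
If also $\xi_i\ge0$ and $\mu=\sum E\xi_i$, we may take $s^2=\beta\mu$. So, with probability at least $1-Ce^{-\theta}$,
$$\mu/2-C\beta\theta\le\sum\xi_i\le2\mu+C\beta\theta.\tag{2.8}$$

The third is geometric:
$$|K\setminus(K+z)|\ge v\min(1,\|z\|/2),\qquad \lim_{a\to\infty}a\,|K\setminus(K+w/a)|=v\varphi(w).\tag{2.9}$$
We also use the obvious bound $P(x+rK)\ge cr^d$ for $x\in Q$ and $r\le1$.

# A. Reduction to the Uncovered Volume

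In part A, $N$ is a Poisson process with intensity $nP$, and all estimates are uniform in $r\in J_n$. An event is *typical* if its complement has probability $O(n^{-6})$. The event $\{N(Q)=n\}$ has probability at least $c/\sqrt n$, and given this event $N$ has the law of $nP_n$.

## 3. Estimates in Small Boxes

Call a box $U$ *interior* if $U^{2r_n}\subset Q$. Call it *crowded* if $N(A)>nP(A^r)$ for some $A\subset U\cap Q$. It is enough to test subsets of $\mathcal X$ here.

**Lemma 2.** *Fix $M$. Uniformly over boxes $U$ with sides at most $Mh$:*

(a) *$\Pr(F_r(U)>0\text{ or }U\text{ is crowded})\le n^{-c}$;*

(b) *if $U$ is interior, $\Pr(U\text{ is crowded})\le Cr_n^{3/2}$;*

(c) *if $U$ is interior, $\Pr(R_r(U)>0)\le r_n\delta_n^{d-o(1)}$.*

*Proof of Lemma 2.* (a) The box meets at most $j_0=(M+2)^d$ cells. By (2.6), with probability at least $1-n^{-c}$, these cells and their neighbours all satisfy
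$$|N(q)-nh^d|\le nh^d/(j_0+1).$$
If $A\subset U\cap Q$ meets $j\ge1$ cells, then $A^r$ contains them and at least one neighbour. On the above event this gives $N(A^r)\ge jnh^d\ge n|A|$ and $N(A)\le(j+1)nh^d\le nP(A^r)$.

For (b) and (c), rescale so that $r=1$. The intensity on $U+K$ is then $\lambda/v$. Given $0<\eta<1/2$, tile space by cubes of diameter $\eta$. For nonempty $A\subset U$, let $A_\eta$ be the union of the tiles that meet $A$, and write $|A_\eta|=vu^d$. The triangle and Brunn–Minkowski inequalities give
$$G_\eta:=A_\eta+(1-\eta)K\subset A+K,\qquad |G_\eta|\ge v(1+u-\eta)^d.\tag{3.1}$$
Put $\chi(u,\eta)=(1+u-\eta)^{d/2}-u^{d/2}$. This increases with $u$.

(b) Fix $\eta$ with $(1-\eta)^d\ge3/4$. If $A$ shows that $U$ is crowded, then $N(A_\eta)\ge\lambda(1+u-\eta)^d$. For a given union of tiles, this has probability at most $\exp(-2\lambda\chi(0,\eta)^2)\le e^{-3\lambda/2}$ by (2.6). The number of possible unions is bounded.

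(c) Let $A$ be as in (2.3), with $|A|=vs^d$. Then $s>\lambda^{-1/d}$ and $N(A+K)<\lambda s^d$. Fix $\varepsilon\in(0,1/2)$. Since $d/2>1$, we can fix $s_*\le1/(2d)$ so that
$$\sqrt{1+d(1-\varepsilon)a}-(2a)^{d/2}\ge\sqrt{1+d(1-2\varepsilon)a}\qquad(0<a\le s_*).\tag{3.2}$$

Suppose first that $s\ge s_*$. As $\chi(s_*,0)>1$, we can fix $\eta$ with $\chi(s_*,\eta)>1$. We have $u\ge s_*$ and $N(G_\eta)\le\lambda u^d$. By (3.1) and (2.6), this case has probability at most $Ce^{-(1+c)\lambda}$.

Suppose next that $s<s_*$. Then $a\le s<2a$ for one of the $O(\log\lambda)$ numbers $a=2^j\lambda^{-1/d}<s_*$, $j\ge0$. Take $\eta=\varepsilon a$, so that $O(\lambda)$ tiles meet $U$. We choose a test set $G\subset A+K$ as follows.

- If $\operatorname{diam}A\le(4d+1)a$, let $G=G_\eta$. There are $O(\lambda)$ possibilities, and $|G|\ge v(1+d(1-\varepsilon)a)$ by (3.1).
- Otherwise, two tiles that meet $A$ have centres $x,y$ with $\|x-y\|\ge4da$. Let $G=\{x,y\}+(1-\eta)K$. There are $O(\lambda^2)$ possibilities, and (2.9) gives $|G|\ge v(1-da/2)(1+2da)\ge v(1+da)$.

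In both cases $N(G)\le\lambda(2a)^d$. By (2.6) and (3.2), this has probability at most $\exp(-\lambda-d(1-2\varepsilon)\lambda a)$ for a given $G$. Altogether,
$$\Pr(R_r(U)>0)\le Ce^{-(1+c)\lambda}+C\lambda^3\exp\big(-\lambda-d(1-2\varepsilon)\lambda^{1-1/d}\big).$$
Since $\varepsilon$ is arbitrary, (c) follows. □

## 4. Discrepancy and Perimeter

Let $B$ be a union of cells, and let $D\subset Q$ be a dyadic cube of side $m(D)h$, with $m(D)\ge1$. Put $f_D=|B\cap D|/|D|$. Let $p(B,D)$ count the pairs of cells of $D$ that share a face and have exactly one member in $B$. We have the relative isoperimetric inequality (see the appendix)
$$f_D(1-f_D)\,m(D)^{d-1}\le p(B,D)\le2d\,\#\{q\in\partial B:q\subset D\}.\tag{4.1}$$
It yields a dyadic form of the boxing inequality of Gustin (1960).

**Lemma 3.** *If $|B|\le1/2$, then $B$ is covered by disjoint dyadic cubes $D_i\subset Q$, none contained in $B$, with $\sum_im(D_i)^{d-1}\le2^{d+2}p(B,Q)$.*

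*Proof of Lemma 3.* For each cell of $B$, take the smallest dyadic cube $D$ that contains it and has $f_D\le1/2$. One child of $D$ has density above $1/2$, so $f_D(1-f_D)\ge2^{-d-2}$. Keep the maximal cubes so obtained and sum (4.1). □

**Lemma 4.** *There are constants $C_1,m_1\ge1$, with $m_1$ an integer, and a random set of "bad" cells, containing every cell $q$ with $N(q)=0$, such that the following event is typical.*

(a) *Every cube of side $h\log n$ contains at most $m_1$ bad cells.*

(b) *If $N(Q)=n$, then for every Borel set $A\subset Q$,*
$$\max\Big\{H_r(A),\ \frac{N(A)}n-P(A^r)\Big\}\le h^d\Big(C_1\operatorname{bad}(A)-\tfrac14\#\partial[A]\Big),$$
*where $\operatorname{bad}(A)$ is the number of bad cells in $\partial[A]$.*

*Proof of Lemma 4.* Let $\nu=N/n-P$, and let $D_k(q)$ be the dyadic cube of side $2^kh\le1$ that contains the cell $q$. Define
$$\omega(q)=\sum_{k\ge1}\omega_k(q),\qquad \omega_k(q)=\frac{2^{d+2}d}{2^{k(d-1)}h^d}\sum_{D'\text{ child of }D_k(q)}|\nu(D')|.$$
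Since $nh^d\approx\log n$, (2.6) and a union bound show that typically $|\nu(D)|\le Cm(D)^{d/2}h^d$ for all $D$. We work on this event. Then $\omega_k\le C2^{-k(d/2-1)}$. As $d\ge3$, $\omega$ is bounded by a constant $\omega_0$, and we can fix $k_0$ with $\sum_{k>k_0}\omega_k\le1/8$.

Call $q$ *good* if every cell $q'\subset D_{k_0}(q)$ has $|\nu(q')|\le\eta h^d$, and *bad* otherwise. Here $\eta\le1/2$ is fixed so small that $\sum_{k\le k_0}\omega_k\le1/8$ on good cells. A good cell therefore satisfies $\omega(q)\le1/4$ and $N(q)\ge nh^d/2$.

Without any conditioning, the dyadic cubes of side $2^{k_0}h$ are bad independently, each with probability at most $n^{-c}$. The probability that some cube of side $h\log n$ meets $j$ bad ones is at most $n(C\log n)^{dj}n^{-cj}$. This is $O(n^{-6})$ for a suitable fixed $j$, which proves (a).

Now let $N(Q)=n$ and $B=[A]$. We have $\nu(Q)=0$ and, on $Q$,
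$$1_B=f_Q+\sum_{D:\,m(D)\ge2}\ \sum_{D'\text{ child of }D}(f_{D'}-f_D)1_{D'}.$$
Also $|f_{D'}-f_D|\le|D'|^{-1}\int_D|1_B-f_D|=2^{d+1}f_D(1-f_D)$. With (4.1), this gives
$$|\nu(B)|\le h^d\sum_{q\in\partial B}\omega(q).$$
Since $A^r$ contains $B$ and the cells of $\partial B$,
$$H_r(A)\le-\nu(B)-\sum_{q\in\partial B}\frac{N(q)}n,\qquad \frac{N(A)}n-P(A^r)\le\nu(B)-h^d\#\partial B.$$
In either bound a good cell contributes at most $-h^d/4$, and a bad cell at most $\omega_0h^d$. So (b) holds with $C_1=\omega_0+1$. □

## 5. Localization of the Maximizing Sets

**Proposition 1.** *There is a constant $M$ such that, for each $r\in J_n$, the following event is typical: if $N(Q)=n$, every maximizer of $H_r$ is $Mh$-scattered.*

*Proof of Proposition 1.* For a box $W$ of the grid of mesh $h$, let $W(j)\subset\mathbb R^d$ be the box obtained by adding $j$ layers on every side. Fix an integer $\ell$ with $2r_nK\subset(-\ell h,\ell h)^d$ for all large $n$. Then $W^r\subset W(\ell)$. Fix an integer $L\ge2^{d+7}dC_1m_1^2$, and put
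$$L'=L+2\ell L,\qquad M=m_1(2L'+1).$$
We work on the event of Lemma 4.

*Step 1. Further typical events.* Call a cell $q$ *marked* if $q(M)$ is crowded. Let $D$ be dyadic, with $m=m(D)>\log n$. At most $Cm^{d-1}$ of its cells have $q(M)$ non-interior, and $mr_n\le C$. By Lemma 2(a) and (b), the mean number of marked cells in $D$ is at most $Cm^{d-1}n^{-c}$. Likewise
$$EV_r(D)\le Cr_nm^dh^d+Cm^{d-1}h^d\le Cm^{d-1}h^d,$$
while $EV_r(Q)\ge e^{-\lambda}\ge ch$. Apply (2.8) with $\theta=7\log n$, and note that $m^{d-1}\ge(\log n)^2$. Typically, for all such $D$,
$$\#\{\text{marked cells in }D\}\le m(D)^{d-1}/\sqrt{\log n},\tag{5.1}$$
$$V_r(D)\le Cm(D)^{d-1}h^d,\qquad V_r(Q)\ge ch.\tag{5.2}$$
A cell that is not contained in $\mathcal X^r$ has no point of $\mathcal X$, so it is bad. By Lemma 4(a), (5.2) therefore holds for $m(D)\le\log n$ as well.

The rest of the proof is deterministic. We assume these events and $N(Q)=n$.

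*Step 2. Shells around the bad cells.* Start with the bad cells as boxes. Whenever two boxes have $W(L')\cap W'(L')\ne\emptyset$, replace them by the smallest box that contains both. If $W$ was formed from $j$ bad cells, the sides of $W(L')$ are at most $j(2L'+1)h$. By induction $j\le m_1$: merging two boxes with $j\le m_1$ gives sides at most $2Mh<h\log n$, so Lemma 4(a) applies.

We end with boxes $W$ that cover the bad cells. The boxes $W(L')$ are disjoint, have sides at most $Mh$, and each contains at most $m_1$ bad cells. Choose a bad cell $q_W$ in each $W$. The *shells* of $W$ are
$$Q\cap W(L+2\ell i)\setminus W(L+2\ell(i-1)),\qquad 1\le i\le L.$$
Each shell is connected through faces of cells. Indeed, it is a union of slabs of the box $Q\cap W(L+2\ell i)$. There is at least one slab in each coordinate direction, and slabs in different directions intersect.

Let $A$ be a maximizer. We say that $W$ is of *type I* if each of its shells has a cell in $[A]$ and a cell outside $[A]$. Otherwise choose a shell for which this fails, and write it as $Q\cap W^+\setminus W^-$ with $W^+=W^-(2\ell)$. Then $W$ is of *type II* if this shell misses $[A]$, and of *type III* if it lies in $[A]$.

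Put $A_1=A\cap\bigcup_{\rm II}W^-$ and $A_2=A\setminus A_1$. For a box of type II, $(A\cap W^-)^r$ lies in $W^-(\ell)$, and $A_2^r$ misses $W^-(\ell)$. Thus $A_1$ is $Mh$-scattered, and $H_r(A)=H_r(A_1)+H_r(A_2)$. It remains to prove that $A_2=\emptyset$. Assume the contrary.

*Step 3. Filling the small holes.* Let
$$\hat A=A_2\cup\bigcup_{\rm III}\big(Q\cap W^-(\ell)\big),\qquad B=[\hat A].$$
The set $B$ misses $W^+$ for type II, contains $Q\cap W^+$ for type III, and agrees with $[A]$ on $W(L')$ for type I. Hence every bad cell of $\partial B$ lies in a box of type I. By connectedness, each of the $L$ shells of such a box contains a cell of $\partial B$. So $\operatorname{bad}(\hat A)\le(m_1/L)\#\partial B$, and Lemma 4(b) gives
$$H_r(\hat A)\le-\tfrac18h^d\#\partial B.$$

For $W$ of type III, let $\Gamma_W=(Q\cap W^-)\setminus A_2^r$. The chosen shell lies in $[A_2]\subset A_2^r$. Therefore $(Q\cap\hat A^r)\setminus A_2^r$ is the union of the sets $\Gamma_W$. The sets $Q\cap\Gamma_W^r$ are disjoint subsets of $\hat A\setminus A_2$. It follows that
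$$H_r(A_2)-H_r(\hat A)\le\sum_{\rm III}\Big(\frac{N(\Gamma_W)}n-P(\Gamma_W^r)\Big).$$
By Lemma 4(b), each term is at most $C_1m_1h^d$. Since $\Gamma_W\subset q_W(M)$, a term is positive only if $q_W$ is marked. Let $g$ be the number of boxes of type III with $q_W$ marked.

On the other hand, $B$ misses $A_1$, so the set $A_1\cup(B\setminus\mathcal X^r)$ has value $H_r(A_1)+V_r(B)$. The maximality of $A$ gives $H_r(A_2)\ge V_r(B)$. Combining these bounds,
$$V_r(B)+\tfrac18h^d\#\partial B\le C_1m_1h^dg.\tag{5.3}$$

*Step 4. The contradiction.* Suppose that $|B|\le1/2$, and cover $B$ as in Lemma 3. For $W$ of type III we have $Q\cap q_W(L)\subset B$. So the cube $D_i$ that contains $q_W$ has $m(D_i)>L$. If $m(D_i)\le\log n$, this cube contains at most $m_1\le m_1m(D_i)^{d-1}/L$ of the cells $q_W$. For larger cubes we use (5.1). Hence
$$g\le\max\Big(\frac{m_1}L,\frac1{\sqrt{\log n}}\Big)\,2^{d+3}d\,\#\partial B\le\frac{\#\partial B}{16C_1m_1}.$$
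This contradicts (5.3), because $\partial B$ is not empty.

Suppose that $|B|>1/2$. Lemma 3, applied to $Q\setminus B$, and (5.2) give $V_r(Q\setminus B)\le Ch^d\#\partial B$. Then (5.2), (5.3) and (5.1) with $D=Q$ yield
$$ch\le V_r(Q)\le Ch^dg\le Ch/\sqrt{\log n},$$
which is false for large $n$. □

## 6. Linearization (Proofs of Theorems 2 and 3)

With $M$ as in Proposition 1, put
$$V(r)=V_r(Q),\qquad T(r)=\sum_{U\in\mathcal U_{Mh}}\operatorname{sgn}(U)R_r(U).$$
By Lemma 1 and Proposition 1, typically
$$N(Q)=n\ \Longrightarrow\ F_r(Q)=V(r)+T(r).\tag{6.1}$$
There are $O(r_n^{-d})$ boxes in the sum, of which $O(r_n^{1-d})$ are not interior. Lemma 2(a) and (c) give
$$\sum_U\Pr(R_r(U)>0)\le r_n^{1-d}\delta_n^{d-o(1)}.\tag{6.2}$$
Since $0\le R_r(U)\le Cr_n^d$, it follows that $\sum_UER_r(U)^2\le\sigma_n^2\delta_n^{d-o(1)}$. Also $r_n^d\le\sigma_nn^{-c}$ and $d/2>5/4$. By (2.7), typically
$$|T(r)-ET(r)|\le\sigma_n\delta_n^{5/4}.\tag{6.3}$$

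**Lemma 5.** *Let $\gamma(r)=E(V(r)+T(r))-e^{-nvr^d}$. Uniformly for $r,r'\in J_n$,*
$$\gamma(r)=r_n\delta_n^{d+o(1)},\qquad|\gamma(r)-\gamma(r')|\le\delta_n^{d-o(1)}|r-r'|.$$

*Proof of Lemma 5.* First,
$$EV(r)-e^{-nvr^d}=\int_Q\big(e^{-nP(x+rK)}-e^{-nvr^d}\big)dx.$$
The integrand vanishes outside a boundary layer of volume $O(r_n)$. Both of its terms are at most $n^{-c}$, and both have Lipschitz constant at most $Cn^{-c}\lambda_n/r_n$ in $r$. This part of $\gamma$ is negligible in both statements, so it is enough to treat $ET$.

By (6.2), $|ET(r)|\le r_n\delta_n^{d-o(1)}$. The variable $X=N(U^{2r_n})$ is Poisson with mean $O(\log n)$, so $E(X1_\Theta)\le(\log n)^2\Pr(\Theta)+n^{-2}$ for every event $\Theta$. Take $\Theta=\{R_r(U)+R_{r'}(U)>0\}$. Then (2.2) and (6.2) give
$$|ET(r)-ET(r')|\le Cr_n^{d-1}|r-r'|\;r_n^{1-d}\delta_n^{d-o(1)},$$
which is the Lipschitz bound.

For the lower bound, define $s<1/2$ by $\lambda s^d=1+1/\lambda$. Place at least $cr_n^{-d}$ disjoint balls $z+2rK$ in $Q$. Select the centre $z$ if $z+(1+s)rK$ contains exactly one point of $\mathcal X$, and that point lies in $z+\frac12rK$. These events are independent, with probability
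$$2^{-d}\lambda e^{-\lambda(1+s)^d}=r_n\delta_n^{d+o(1)}.$$
By (2.8), typically at least $r_n^{1-d}\delta_n^{d+o(1)}$ centres are selected.

For a selected $z$, the ball $z+srK$ lies in $\mathcal X^r$. Its volume is $(1+1/\lambda)/n$, and its $r$-neighbourhood contains one point. Adding all these balls to $Q\setminus\mathcal X^r$ raises $H_r$ by $1/(n\lambda)$ per ball. So typically
$$F_r(Q)-V(r)\ge r_n\delta_n^{d+o(1)}.$$
This event, (6.1), (6.3) and $\{N(Q)=n\}$ have a nonempty intersection. Since $\sigma_n\le r_nn^{-c}$, we conclude that $ET(r)\ge r_n\delta_n^{d+o(1)}$. □

*Proof of Theorems 2 and 3.* Let $\psi(r)=e^{-nvr^d}-r$. Then $\psi(r_n)=0$ and $\psi'(r_n)=-(1+d\lambda_n)$. On $J_n$ we have $1\le-\psi'\le C\lambda_n$ and $|\psi''|\le C\lambda_n^2/r_n$. At the two ends of $J_n$, $\psi\sim(e^{\pm1}-1)r_n$. By Lemma 5, $\psi+\gamma$ therefore has a zero $a_n\in J_n$, and
$$a_n-r_n=r_n\delta_n^{d+o(1)}.\tag{6.4}$$

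Put $w_n=r_n^{(d+1)/2}\log n$, so that $w_n/\sigma_n\approx(\log n)^{2+d/2}$. Let $\mathcal G_n\subset J_n$ be the set of multiples of $1/n$ in $[a_n-w_n,a_n+w_n]$. It has at most $n$ elements. By (6.4), the bound on $\psi''$ and Lemma 5, for $r\in\mathcal G_n$,
$$E(V(r)+T(r))-r=-(1+d\lambda_n)(r-a_n)+O(\sigma_n\delta_n^{5/4}).\tag{6.5}$$

Let $\mu_n=EV(r_n)\le Cr_n$ and $Y=V(r_n)-\mu_n$. By (2.7), typically $|Y|\le w_n$. For $r\in\mathcal G_n$, the variables $\xi_q=V_r(q)-V_{r_n}(q)$ all have the same sign and satisfy $|\xi_q|\le h^d$. Hence
$$\sum_qE\xi_q^2\le h^d|EV(r)-EV(r_n)|\le Ch^d\lambda_n|r-r_n|\le\sigma_n^2\delta_n^{d-o(1)}.$$
By (2.7), typically $|V(r)-EV(r)-Y|\le\sigma_n\delta_n^{5/4}$.

Combine this with (6.1), (6.3) and (6.5), take a union bound over $\mathcal G_n$, and condition on $N(Q)=n$. We may then take $N=nP_n$, so that $Y=V_n-\mu_n$. With probability $1-O(n^{-4})$, we have $|Y|\le w_n$ and
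$$F_r(Q)-r=Y-(1+d\lambda_n)(r-a_n)+O(\sigma_n\delta_n^{5/4})\qquad\text{for all }r\in\mathcal G_n.$$

On this event let $r^*=a_n+Y/(1+d\lambda_n)$. Since $1/n=o(\sigma_n\delta_n^{5/4})$, there are points $r^-<r^*<r^+$ of $\mathcal G_n$ whose distances from $r^*$ lie between $\sigma_n\delta_n^{5/4}$ and $2\sigma_n\delta_n^{5/4}$. Since $\lambda_n\to\infty$, the quantity $F_r(Q)-r$ is positive at $r^-$ and negative at $r^+$. By (2.1), $r^-\le\rho_n\le r^+$. Thus, with probability $1-O(n^{-4})$,
$$\Big|\rho_n-a_n-\frac{V_n-\mu_n}{1+d\lambda_n}\Big|\le2\sigma_n\delta_n^{5/4},\qquad|\rho_n-a_n|\le w_n.\tag{6.6}$$

The variable inside the first absolute value is bounded, so its mean is $O(\sigma_n\delta_n^{5/4})$. Subtracting this mean proves Theorem 3. The second bound gives $E\rho_n=a_n+O(w_n)$ and, by the Borel–Cantelli lemma, $\rho_n=a_n+O(w_n)$ almost surely. Since $w_n\le r_nn^{-c}$, Theorem 2 follows from (6.4). □

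# B. Fluctuations of the Uncovered Volume

Let $\pi(t)$ be a Poisson counting process of rate one, independent of the observations, and let $N_t=\sum_{i\le\pi(t)}\delta_{x_i}$. For $x\in Q$ and large real $t$, put
$$I_t(x)=1\{N_t(x+r_tK)=0\},\qquad\tilde V_t=\int_QI_t(x)\,dx,\qquad Z_t=\frac{\tilde V_t-E\tilde V_t}{\tau_t}.$$
As $t$ grows, $\lambda_t$ increases, while $r_t$ and $\tau_t$ decrease. In particular $1\le(r_s/r_t)^d\le t/s$ for $s\le t$. We have $EI_t(x)\le t^{-c}$ everywhere, and $EI_t(x)=r_t$ outside a boundary layer of volume $O(r_t)$. So $E\tilde V_t\le Cr_t$. The *cells at time $t$* are those of (2.5), with $t$ in place of $n$.

## 7. Gaussian Approximation (Proof of Theorem 1(a))

**Lemma 6.** *$(\rho_n-E\rho_n)/\sigma_n-Z_n\to0$ almost surely and in $L^2$.*

*Proof of Lemma 6.* Let $k=\sqrt n\log n$. By (2.6), $\pi(n-k)\le n\le\pi(n+k)$ with probability $1-O(n^{-4})$. On this event $|V_n-\tilde V_n|\le\Delta$, where $\Delta$ is the volume of the part of $Q$ covered at radius $r_n$ by $N_{n+k}$ but not by $N_{n-k}$.

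Since $kr_n^d\to0$, we have $E\Delta\le Ckr_n^dE\tilde V_n\le Ckr_n^{d+1}$. By (2.8), with probability $1-O(n^{-4})$,
$$\Delta\le Ckr_n^{d+1}+Cr_n^d\log n\le n^{-c}\tau_n.$$
It follows that $|EV_n-E\tilde V_n|\le2n^{-c}\tau_n$. By Theorem 3, the difference in the lemma is at most $2\delta_n$ in absolute value with probability $1-O(n^{-4})$. It is always $O(n)$. Both assertions follow. □

**Lemma 7.** *Let $s\le t$ be large.*

(a) *$\operatorname{Var}Z_t\to1$ as $t\to\infty$.*

(b) *$0\le EZ_sZ_t\le C\lambda_t^d\,(t/s)\exp(-c\lambda_t(1-s/t))$.*

(c) *If $u=\lambda_t\log(t/s)\le1$, then for every $\theta>0$,*
$$\Pr\big(|\tau_sZ_s-\tau_tZ_t|>C\tau_t(u^{1/4}\sqrt\theta+t^{-c}\theta)\big)\le Ce^{-\theta}.$$

*Proof of Lemma 7.* The variables $I_s(x)$ and $I_t(y)$ indicate that a Poisson process in space and time has no point in two given sets. So their covariance is nonnegative, and it vanishes if $\|x-y\|\ge2r_s$.

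(a) We integrate $\operatorname{Cov}(I_t(x),I_t(y))$ over $\|x-y\|<2r_t$. The points $x$ with $x+3r_tK\not\subset Q$ contribute $O(r_t^{d+1}t^{-c})$. For the other points, the products of the means contribute $O(r_t^{d+2})$, and for $y=x+r_tw/\lambda_t$,
$$EI_t(x)I_t(y)=r_t\exp\big(-\lambda_t|K\setminus(K+w/\lambda_t)|/v\big).$$
By (2.9), the exponential tends to $e^{-\varphi(w)}$, and it is at most $e^{-\|w\|/2}$ for $\|w\|<2\lambda_t$. Dominated convergence gives $\operatorname{Var}\tilde V_t\sim\kappa r_t^{d+1}\lambda_t^{-d}$.

(b) The process $N_t-N_s$ is independent of $N_s$. Hence
$$EI_s(x)I_t(y)\le EI_s(x)\,e^{-(t-s)P(y+r_tK)}\le EI_s(x)\,e^{-c\lambda_t(1-s/t)}.$$
So $\operatorname{Cov}(\tilde V_s,\tilde V_t)\le Cr_s^{d+1}e^{-c\lambda_t(1-s/t)}$. Divide by $\tau_s\tau_t$ and use $(r_s/r_t)^{(d+1)/2}\le t/s$.

(c) Let $I(x)=1\{N_s(x+r_tK)=0\}$, which dominates both $I_s(x)$ and $I_t(x)$. Put $\zeta=I_s-I_t$, so that $|\zeta|\le I$. Both $sv(r_s^d-r_t^d)$ and $(t-s)vr_t^d$ are at most $\lambda_t(1-s/t)\le u$. Therefore
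$$E|\zeta(x)|\le2uEI(x),\qquad svr_t^d\ge\lambda_t-1.$$
Let $x,y$ lie in the same cell at time $t$. If $x+3r_tK\subset Q$, then (2.9) gives
$$E|\zeta(x)\zeta(y)|\le\min\big(E|\zeta(x)|,\,EI(x)I(y)\big)\le Cr_t\min\big(u,\,e^{-c\lambda_t\|x-y\|/r_t}\big).$$
We bound the last minimum by the geometric mean. For the remaining $x$ we use $E|\zeta(x)\zeta(y)|\le ut^{-c}$. Integration yields
$$\sum_qE\Big(\int_q\zeta\Big)^2\le C\sqrt u\,\tau_t^2.$$
Now apply (2.7) with $\beta=Cr_t^d\le t^{-c}\tau_t$. □

We next use Theorem 2.6 of Chen and Shao (2004), in the following form. Let $(\xi_i)$ be a centred $m$-dependent random field on a finite subset of $\mathbb Z^d$, whose sum has variance one. Then the distribution function of the sum differs from the standard normal one, $\Phi$, by at most $75(10m+1)^{2d}\sum E|\xi_i|^3$.

**Lemma 8.** *Let $s$ be large, $s\le t\le s^{1.01}$ and $|\alpha|,|\alpha'|\le2$. Suppose that $S=\alpha Z_s+\alpha'Z_t$ has variance at least $1/4$. Then*
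$$\sup_y\big|\Pr\big(S\le y\sqrt{\operatorname{Var}S}\big)-\Phi(y)\big|\le s^{-1/4}.$$

*Proof of Lemma 8.* Split the integrals over the cells at time $s$. This writes $S$ as the sum of a centred $m$-dependent field $(\xi_q)$, with $m$ bounded. We have $|\xi_q|\le Cr_s^d/\tau_t$ and $\sum E|\xi_q|\le Cr_s/\tau_t$. Thus
$$\sum_qE|\xi_q|^3\le Cr_s^{2d+1}\tau_t^{-3}\le Cr_s^{(d-1)/2}(t/s)^3\lambda_t^{3d/2}\le s^{-1/3+0.03+o(1)}.\qquad\square$$

Lemmas 7(a) and 8 show that $Z_n$ is asymptotically standard normal, with variance tending to one. Theorem 1(a) follows by Lemma 6.

## 8. Almost Sure Fluctuations (Proof of Theorem 1(b))

By Lemma 6, it is enough to treat $Z_n/\sqrt{\log\log n}$.

*The upper limit of the absolute value is at most $2$*

For $p>2$, let $[t]_p$ be the largest number of the form $\exp(k^{1/p})$, $k\in\mathbb N$, that does not exceed $t$. Then
$$\lambda_t\log(t/[t]_p)\le C(\log t)^{2-p},\qquad\tau_{[t]_p}/\tau_t\to1.$$
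Fix $p>2$. We apply Lemma 7(c) twice:

- with $t=n$, $s=[n]_6$ and $\theta=2\log n$;
- with $t=\exp(k^{1/6})$, $s=[t]_p$ and $\theta=2\log k=12\log\log t$.

In both cases $u^{1/4}\sqrt\theta+t^{-c}\theta\to0$, and the exceptional probabilities are summable. Put $s(n)=[[n]_6]_p$. By the Borel–Cantelli lemma, almost surely,
$$\tau_nZ_n-\tau_{s(n)}Z_{s(n)}=o(\tau_n).$$

For $t_k=\exp(k^{1/p})$ and $y>0$, Lemmas 7(a) and 8 give
$$\Pr\big(|Z_{t_k}|>y\sqrt{\log\log t_k}\big)\le k^{-y^2/(2p)+o(1)}+2t_k^{-1/4}.$$
This is summable when $y^2>2p$. So $\limsup|Z_n|/\sqrt{\log\log n}\le\sqrt{2p}$ almost surely. Let $p$ decrease to $2$ along a sequence.

*Every point of $[-2,2]$ is a limit point*

Fix $y\in(-2,2)$, and fix $\varepsilon\in(0,1/2)$ with $y^2/2<2-2\varepsilon$. For a large integer $X$, put
$$k=\lfloor X^{2-2\varepsilon}\rfloor,\qquad n_j=\lfloor\exp(X+jX^{\varepsilon-1})\rfloor,\qquad Y_j=Z_{n_j}/\sqrt{\operatorname{Var}Z_{n_j}}\qquad(1\le j\le k).$$
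For $i<j$ we have $\frac12X^{\varepsilon-1}\le\log(n_j/n_i)\le2X^{1-\varepsilon}$ and $\lambda_{n_j}\approx X$. Lemma 7(b) then gives $0\le EY_iY_j\le e^{-cX^\varepsilon}$.

By Lemma 8, for every unit vector $(\alpha,\alpha')$, the distribution function of $\alpha Y_i+\alpha'Y_j$ is within $Ce^{-cX^\varepsilon}$ of $\Phi$. Chebyshev's inequality controls the tails, so the $L^1$ distance between the two distribution functions is at most $\eta=e^{-c'X^\varepsilon}$, for some $c'>0$. Consequently
$$\big|E\exp\big(\mathrm i(\theta_1Y_i+\theta_2Y_j)\big)-e^{-(\theta_1^2+\theta_2^2)/2}\big|\le\eta\sqrt{\theta_1^2+\theta_2^2}\qquad(\theta_1,\theta_2\in\mathbb R).\tag{8.1}$$

Fix a smooth nonzero function $f$ supported in $[-1,1]$, with $0\le f\le1$. Let $f_j=f(Y_j-y\sqrt{\log X})$ and
$$\mu=\int f\big(z-y\sqrt{\log X}\big)\,d\Phi(z)=X^{-y^2/2+o(1)}.$$
The Fourier transform of $f$ decays rapidly, and translation does not change its modulus. Fourier inversion and (8.1) therefore give
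$$Ef_j=\mu+O(\eta),\qquad Ef_if_j=\mu^2+O(\eta)\quad(i\ne j).$$
Since $k\mu\to\infty$ and $\eta=o(\mu^2)$,
$$E\sum_jf_j\sim k\mu,\qquad\operatorname{Var}\sum_jf_j\le2k\mu+Ck^2\eta=o(k^2\mu^2).$$
So, with probability tending to one as $X\to\infty$, some $j$ satisfies $|Y_j-y\sqrt{\log X}|\le1$. Almost surely, this then happens for infinitely many $X$.

Uniformly in $j$, we have $\log\log n_j=\log X+o(1)$ and $\operatorname{Var}Z_{n_j}\to1$. Hence $y$ is almost surely a limit point of $Z_n/\sqrt{\log\log n}$. This holds simultaneously for all rational $y\in(-2,2)$, and the set of limit points is closed. Theorem 1(b) is proved. □

## Appendix

*Proof of* (2.6). Chernoff's bound for either tail is $e^{-I}$, where $I=\mu-a+a\log(a/\mu)$. If $a\le\mu$, then
$$I=\int_a^\mu(1-a/x)\,dx\ge\int_a^\mu\big(1-\sqrt{a/x}\big)dx=(\sqrt\mu-\sqrt a)^2.$$
If $a\ge\mu$, then
$$I=\int_\mu^a\log(x/\mu)\,dx\ge2\int_\mu^a\big(1-\sqrt{\mu/x}\big)dx=2(\sqrt a-\sqrt\mu)^2.$$

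*Proof of* (2.9). A chord of $K$ parallel to $z$ has length $l\le2$ in the norm $\|\cdot\|$. Its part outside $K+z$ has length $\min(l,\|z\|)\ge l\min(1,\|z\|/2)$. Integrating over the chords gives the inequality. For $z=w/a$, the Euclidean length of this part, multiplied by $a$, increases to the Euclidean length of $w$. Monotone convergence gives the limit.

*Proof of* (4.1). We use the usual counting of paths. Write $m=m(D)$. There are $f_D(1-f_D)m^{2d}$ ordered pairs made of a cell of $B\cap D$ and a cell of $D\setminus B$. Join each pair by the lattice path that adjusts the coordinates in their natural order. Each path has a step from $B$ to its complement. A given step fixes $d-1$ of the $2d$ coordinates of the endpoints, so it belongs to at most $m^{d+1}$ paths. This proves the first inequality. The second holds because a cell has $2d$ faces.
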